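# A short proof of the Bickel–Ritov exponential inequality for U-statistics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We give a short, self-contained proof of the exponential inequality of Bickel and Ritov for U-statistics of order two with iid observations and a bounded, symmetric, degenerate kernel. The proof consists of one telescoping sum and an elementary martingale bound, used twice. It gives the inequality with its original constants and shows that the two correction terms in the exponent can be dropped. An application to goodness-of-fit statistics is included.

## 1 Introduction and statement of the result

Let $X,X_1,\dots,X_n$, $n\ge2$, be independent and uniform on $(0,1)$, and let $h$ be a bounded measurable kernel with $h(x,z)=h(z,x)$ and $\mathrm E\,h(\cdot\,,X)=0$. Our subject is the upper tail of

$$U_n=\frac1n\sum_{i=2}^n\sum_{j=1}^{i-1}h(X_i,X_j).$$

The limit law of $U_n$ is that of a weighted sum of centered $\chi_1^2$ variables (Serfling (1980)). This suggests a bound which is Gaussian for moderate deviations and exponential further out. Bickel and Ritov (1995) found such a bound for finite $n$. We prove a stronger one by a much shorter argument.

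Write $\langle\cdot\,,\cdot\rangle$ and $\|\cdot\|_2$ for the inner product and norm of $L_2(0,1)$. Put $h_x=h(x,\cdot)$ and

$$\|h\|_\infty=\sup_{x,z}|h(x,z)|,\qquad \|h\|_*=\operatorname*{ess\,sup}_x\|h_x\|_2,\qquad (Hf)(x)=\langle h_x,f\rangle .$$

We assume $\|h\|_*>0$. The operator norm $\|H\|$ is the largest absolute value of an eigenvalue of $H$, so the quantity which Bickel and Ritov call $\rho(h)$ equals $\|H\|/\|h\|_*$.

**Theorem 1.1** *Let $\sigma,\kappa,\rho>0$ satisfy $\|h\|_*\le\sigma$, $\|h\|_\infty\le\kappa\sigma$ and $\|H\|\le\rho\sigma$. Then for all $y>0$ and $\beta>0$,*

$$\mathrm P(U_n>y)\le\exp\Big\{-\frac{\beta e^{-\beta\rho}}{\sigma}\,y+\frac{\beta^2}2\Big\}+n\exp\Big\{-\frac{n}{8D^2}\Big\},$$

*where $D=\kappa e^{-\beta\rho}+\beta$.*

The first corollary is the main theorem of Bickel and Ritov (their Theorem 1.1).

**Corollary 1.1** *Let $\rho=\rho(h)$, $\varepsilon>0$ and $\alpha_\varepsilon e^{\alpha_\varepsilon}=3\varepsilon$. Suppose that $y>0$, $0<\beta\le\rho^{-1}$ and $0<d_n<\alpha_\varepsilon\sqrt n\,(e^{-\beta\rho}\|h\|_\infty/\|h\|_*+\beta)^{-1}$. Then, with $C_1=\beta e^{-\beta\rho}\|h\|_\infty/\|h\|_*+\beta^2$,*

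$$\begin{aligned}
\mathrm P(U_n>y)\le{}&\exp\Big\{-\frac{\beta e^{-\beta\rho}}{\|h\|_*}\,y+\frac{\beta^2}2+\frac{C_1n}2e^{-(1-\varepsilon)d_n^2/4}+\frac1{\sqrt n}\Big(\frac{\beta^2(1+\beta e)}{2\sqrt n}+d_n\beta\Big)^3\Big\}\\
&+3n\,e^{-(1-\varepsilon)d_n^2/4}.
\end{aligned}$$

*This remains true if the last two terms in the braces are deleted and $3n$ is replaced by $n$.*

**Proof** The claim is trivial for $\varepsilon\ge1$, so let $\varepsilon<1$. Apply the theorem with $\sigma=\|h\|_*$ and $\kappa=\|h\|_\infty/\|h\|_*$. By assumption $d_n^2<\alpha_\varepsilon^2n/D^2$, and $e^\alpha\ge2\alpha$ gives $\alpha_\varepsilon^2\le3\varepsilon/2$. Hence

$$\frac{(1-\varepsilon)d_n^2}4\le3\varepsilon(1-\varepsilon)\frac{n}{8D^2}\le\frac n{8D^2}.$$

The last two terms in the braces are nonnegative. □

The second corollary displays the Gaussian and exponential ranges.

**Corollary 1.2** *Under the conditions of Theorem 1.1, for all $y>0$ and $0<r\le\rho^{-1}$,*

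$$\mathrm P(U_n>\sigma y)\le\exp\Big\{-\frac y{2e}\min\Big(\frac ye,\,r\Big)\Big\}+n\exp\Big\{-\frac n{8(\kappa+r)^2}\Big\}.$$

**Proof** With $\beta=\min(y/e,r)$ we have $e^{-\beta\rho}\ge1/e$, $\beta^2\le\beta y/e$ and $D\le\kappa+r$. □

Giné, Latała and Zinn (2000) proved a Bernstein-type inequality with four tail regimes for more general U-statistics of order two. Houdré and Reynaud-Bouret (2003) gave a martingale proof with explicit constants. Both proofs rest on Talagrand's inequality for empirical processes, and the first also uses decoupling. We use neither tool, and we do not claim to recover the four-regime bound.

The closest argument to ours is that of Bickel and Ritov. We take two ideas from it: the kernel should be modified, backwards in time, to absorb the conditional variances, and each martingale increment is an iid sum once its newest observation is fixed. They carry this out with recursively defined kernels and linear terms, which are estimated in several norms through an eigenfunction expansion. A two-stage truncation with mean and third-moment corrections follows. Here one explicit sequence of numbers replaces the recursions, and the truncation needs no correction. Decreasing weights on a squared norm have been used to absorb conditional variances in the analysis of stochastic gradient methods by Liu et al. (2023); see also the related recursion of Harvey et al. (2019).

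Section 2 contains the whole proof of Theorem 1.1. Section 3 applies it to testing.

## 2 Proof of Theorem 1.1

Let $\mathcal F_i$ be the $\sigma$-field generated by $X_1,\dots,X_i$, and define the random functions $S_0=0$ and $S_i=h_{X_1}+\dots+h_{X_i}$. Then $nU_n=\sum_{i=1}^nS_{i-1}(X_i)$ is a sum of martingale differences. The only bound we need for such sums is a standard one. It combines the exponential supermartingale of Freedman (1975) with truncation in the manner of Fuk and Nagaev (1971).

**Lemma 2.1** *Let $Y_1,\dots,Y_m$ be square integrable martingale differences for a filtration $\{\mathcal G_i\}$, and let $v_i=\mathrm E(Y_i^2\mid\mathcal G_{i-1})$. For every real $a$,*

$$\mathrm P\Big(\sum_{i=1}^m(Y_i-v_i)>a\Big)\le e^{-a}+\sum_{i=1}^m\mathrm P(Y_i>3/2).$$

**Proof** The function $(e^z-1-z)/z^2=\int_0^1(1-s)e^{sz}\,ds$ is increasing, and it is less than $1$ at $z=3/2$. Hence $e^z\mathbf 1(z\le3/2)\le1+z+z^2$ for all real $z$. So $Z_i=e^{Y_i-v_i}\mathbf 1(Y_i\le3/2)$ satisfies

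$$\mathrm E(Z_i\mid\mathcal G_{i-1})\le(1+v_i)e^{-v_i}\le1,$$

and $\mathrm E(Z_1\cdots Z_m)\le1$. On the event in question, either some $Y_i$ exceeds $3/2$ or $Z_1\cdots Z_m>e^a$. Apply Markov's inequality. □

A direct application of the lemma to $U_n$ would leave us with the random conditional variances $\|S_{i-1}\|_2^2$. We therefore add a term $c_i\|S_i\|_2^2$ to the $i$-th partial sum, with weights $c_i$ decreasing to $c_n=0$. This term vanishes at $i=0$ and at $i=n$, so it does not change the total. At each step, the drop from $c_{i-1}$ to $c_i$ pays for the conditional variance.

**Proof of Theorem 1.1** Dividing $h$ and $y$ by $\sigma$, we may take $\sigma=1$. Put $u=\beta\rho$, $\lambda=\beta e^{-u}/n$, and

$$w_i=\frac{\lambda}{1-2\rho\lambda(n-i)},\qquad c_i=\lambda(n-i)w_i,\qquad i=0,\dots,n.$$

We have $e^u-2u\ge1-u+u^2/2\ge1/2$, and also $e^u-2u\ge e^{-u}$, because $\sinh u\ge u$. Thus the denominators are at least $1-2ue^{-u}>0$, and the $w_i$ decrease from $w_0=\beta/\{n(e^u-2u)\}$. The two lower bounds on $e^u-2u$ give, respectively,

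$$w_i\le\frac{2\beta}n,\qquad c_i\le\frac{(n-i)\beta^2}{n^2}.\tag{2.1}$$

From the definitions, $\lambda+2\rho c_i=w_i$ and $1/w_i-1/w_{i-1}=2\rho$. Hence

$$c_{i-1}-c_i=\frac{w_{i-1}-w_i}{2\rho}=w_{i-1}w_i\ge w_i^2.\tag{2.2}$$

The operator $A_i=\lambda I+2c_iH$ has norm at most $\lambda+2\rho c_i=w_i$. It maps functions of mean zero to functions of mean zero, since $\langle1,Hf\rangle=\langle H1,f\rangle=0$. Define

$$W_i=(A_iS_{i-1})(X_i)=\lambda S_{i-1}(X_i)+2c_i\langle S_{i-1},h_{X_i}\rangle,\qquad i=1,\dots,n.$$

These variables are bounded. As $X_i$ is independent of $\mathcal F_{i-1}$, we have $\mathrm E(W_i\mid\mathcal F_{i-1})=0$ and, by (2.2),

$$V_i\equiv\mathrm E(W_i^2\mid\mathcal F_{i-1})=\|A_iS_{i-1}\|_2^2\le(c_{i-1}-c_i)\|S_{i-1}\|_2^2 .$$

Expanding $\|S_i\|_2^2=\|S_{i-1}+h_{X_i}\|_2^2$ now gives, almost surely,

$$\begin{aligned}
\lambda S_{i-1}(X_i)+c_i\|S_i\|_2^2-c_{i-1}\|S_{i-1}\|_2^2
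&=W_i-(c_{i-1}-c_i)\|S_{i-1}\|_2^2+c_i\|h_{X_i}\|_2^2\\
&\le W_i-V_i+c_i .
\end{aligned}$$

Sum over $i=1,\dots,n$. The squared norms on the left telescope to zero, since $S_0=0$ and $c_n=0$. Also $\sum_{i=1}^nc_i\le\beta^2/2$ by (2.1). Therefore

$$\beta e^{-u}U_n\le\frac{\beta^2}2+\sum_{i=1}^n(W_i-V_i),$$

and Lemma 2.1 yields

$$\mathrm P(U_n>y)\le\exp\Big\{-\beta e^{-u}y+\frac{\beta^2}2\Big\}+\sum_{i=1}^n\mathrm P(W_i>3/2).\tag{2.3}$$

It remains to bound the last sum. We have $W_1=0$. For $i\ge2$, condition on $X_i=x$. By the symmetry of $h$, $W_i=\sum_{j<i}g(X_j)$, where

$$g(z)=\lambda h(x,z)+2c_i\langle h_x,h_z\rangle=(A_ih_x)(z).$$

For almost every $x$, the function $g$ has mean zero, and (2.1) and the Cauchy–Schwarz inequality give

$$\|g\|_2\le w_i\le\frac{2\beta}n,\qquad |g(X)|\le\lambda\kappa+2c_i\le\frac{2\beta D}n\quad\text{a.s.}$$

So the variables $Y_j=ng(X_j)/(4\beta D)$, $j<i$, are iid, centered and almost surely bounded by $1/2$. Their variances $v_j$ add up to at most $n/(4D^2)$. Since $\beta\le D$, the event $W_i>3/2$ implies

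$$\sum_{j<i}(Y_j-v_j)>\frac{3n}{8\beta D}-\frac n{4D^2}\ge\frac n{8D^2}.$$

By Lemma 2.1 this has conditional probability at most $\exp\{-n/(8D^2)\}$. Integrate over $x$ and substitute in (2.3). □

## 3 Application to testing

Bickel and Ritov used their inequality to control a whole family of tests of uniformity under the null hypothesis. We give a finite-sample bound of this kind for families indexed by the integers. Their continuously indexed families are not treated here.

Let $h_\omega$, $\omega=2,3,\dots$, be measurable kernels with operators $H_\omega$ and U-statistics $T_\omega=n^{-1}\sum_{j<i\le n}h_\omega(X_i,X_j)$. Assume that for some constant $K>0$ and all $\omega$:

(A1) $h_\omega$ is symmetric and $\mathrm E\,h_\omega(\cdot\,,X)=0$.

(A2) $\|h_\omega\|_\infty\le K\omega$, $\|h_\omega\|_*\le K\sqrt\omega$ and $\|H_\omega\|\le K$.

Pearson's test with $\omega$ equal cells has $h_\omega(x,z)=\omega\mathbf 1(\lfloor\omega x\rfloor=\lfloor\omega z\rfloor)-1$. Neyman's smooth test has $h_\omega(x,z)=\sum_{m=1}^\omega l_m(x)l_m(z)$, where $1,l_1,l_2,\dots$ are orthonormal. In both cases $H_\omega$ is an orthogonal projection. The assumptions hold with $K=1$ in the first case, and with $K=L^2$ in the second if $|l_m|\le L$ for all $m$.

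**Theorem 3.1** *Assume (A1) and (A2), and let $X_1,\dots,X_n$ be iid uniform. For $M>2e$,*

$$\mathrm P\Big(T_\omega>KM\sqrt{\omega\log\omega}\ \text{ for some }2\le\omega\le\frac n{64\log n}\Big)\le\sum_{\omega=2}^\infty\omega^{-M/(2e)}+\frac1{64\log n}.$$

*In particular, the probability tends to $0$ as $n,M\to\infty$.*

**Proof** Apply Corollary 1.2 to $T_\omega$ with $\sigma=K\sqrt\omega$, $\kappa=\rho^{-1}=\sqrt\omega$, $r=\sqrt{\log\omega}$ and $y=Mr$. The first term of the bound is $\omega^{-M/(2e)}$. Since $(\kappa+r)^2\le4\omega$, the second is at most $ne^{-n/(32\omega)}$, which is at most $1/n$ in the stated range. Sum over $\omega$. □
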